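# The Sample Complexity of Multi-Dimensional CDFs and Fixed-Price Mechanisms in Large Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rounds are needed to learn, uniformly within $\epsilon$, the joint cumulative distribution function (CDF) of $n$ arbitrarily correlated valuations. In each round, every agent is offered one price and only says whether she accepts it. Castiglioni, Lunghi and Marchesi use the conjunction of the answers and obtain a bound exponential in $n$. We show that the individual answers remove this curse of dimensionality. If the agents are approached one after another, then $\exp(O(\log^2 n\,\log^4(1/\epsilon)))\cdot\mathrm{polylog}(K)$ rounds suffice on a grid of resolution $1/K$, for every distribution. If all offers are made at once, then for each fixed $K\ge 2$ the sample complexity in large markets is $n\,\epsilon^{-2(K-1)+o(1)}$, with matching upper and lower bounds. On general grids, neither model admits a bound polynomial in both $n$ and $1/\epsilon$. We derive corresponding results for learning fixed-price mechanisms.

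## 1 Introduction

An intermediary who posts prices never sees a valuation. She only sees who accepts. We ask whether this is enough to learn a market with many agents whose valuations are correlated in an arbitrary way.

Formally, let $\mathcal D$ be an unknown distribution on $[0,1]^n$. In each round, a fresh sample $X\sim\mathcal D$ is drawn and each coordinate $X_i$ is compared with a single threshold $x_i$ chosen by the learner. The goal is to approximate $F(x)=\mathbb P(X\le x)$ within $\epsilon$ at all points of the grid $\mathcal G_K=\{0,1/K,\dots,1\}^n$.

For $n=1$, this is the problem of learning a demand curve [KL03, LSTW23]. Castiglioni, Lunghi and Marchesi [CLM26a] solve it for general $n$ in $\epsilon^{-3}\log(K/\delta)^{O(n)}$ rounds, with failure probability $\delta$. Their learner observes only the bit $\mathbb I[X\le x]$. The bound is nearly optimal for constant $n$, but it confines the theory to small markets, and they ask whether an exponential dependence on $n$ is necessary. Subsequent work on regret also keeps the number of agents constant [CLM26b, CLM26c, BCLM26]. Pricing guarantees that scale to many agents typically assume independent valuations [SW24, TW25] or fully observed samples [JKMS24].

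The authors of [CLM26a] attribute the poor dependence on $n$ to the fact that their feedback does not grow with the dimension. We keep the economic restriction of one take-it-or-leave-it price per agent, and we record each answer $\mathbb I[X_i\le x_i]$. This is the $n$-agent form of the usual two-bit feedback of bilateral trade [CCCFL24]. The offers may be *simultaneous*. They may also be *sequential*, in which case an agent's price can depend on the answers of earlier agents in the same round.

It is not evident that the additional bits help. There are $(K+1)^n$ points to learn, and a given threshold vector agrees with a typical one in only about a $1/K$ fraction of the coordinates. Our main result shows that they bring the sample complexity down to quasi-polynomial.

**Theorem (Theorem 3.1).** *With sequential offers, the CDF of any distribution can be learned within $\epsilon$ on $\mathcal G_K$, with probability at least $1-\delta$, in $\exp(O(\log^2 n\,\log^4(1/\epsilon)))\cdot\log(K/\delta)^{O(1)}$ rounds.*

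To our knowledge, no quasi-polynomial bound was known for general distributions under any of these feedback models. Our results concern sample complexity, and we make no claim about running time.

**Relation with the DKW Inequality and Population Recovery.** With fully observed samples, the multivariate analogue of the Dvoretzky–Kiefer–Wolfowitz (DKW) rate is $\Theta(n/\epsilon^2)$, because orthants have VC dimension $n$. So linear growth in $n$ is the best one can hope for.

The closest problem with partial observations is *lossy population recovery* [DRWY12, MS13], where each bit of a random string is erased independently. Polyanskiy, Suresh and Wu [PSW17] determined its sample complexity up to logarithmic factors (see also [DOS17]). Random thresholds turn our problem into theirs, at a cost exponential in $K$. Unlike in their setting, our learner chooses what is erased. We show that this choice cannot improve the exponent when offers are simultaneous, and that it removes the exponential dependence on $K$ when they are sequential.

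### 1.1 Overview of the Results

**Sequential Offers.** Theorem 3.1 holds when the agents arrive online in uniformly random order. Its dependence on $K$ is polylogarithmic, so it extends to the whole cube when the marginals have bounded densities (Corollary 3.2). The word "quasi" cannot be dropped: $n^{\Omega(\log\log n)}$ rounds are needed for $\epsilon=1/n$ and $K=O(\log n)$ (Theorem 3.4).

**Simultaneous Offers.** For a fixed number of price levels, we determine the dependence on both $n$ and $\epsilon$.

**Theorem (Theorem 3.3).** *Fix $K\ge2$ and $\kappa>0$. With simultaneous offers, $O(n\,\epsilon^{-2(K-1)})$ rounds of uniformly random thresholds suffice. For small $\epsilon$ and $n\ge C\log(1/\epsilon)$, every adaptive algorithm needs $n\,\epsilon^{-2(K-1)+\kappa}$ rounds.*

The lower bound also applies to one-bit feedback. For $K=3$ and $n=\Theta(\log(1/\epsilon))$, it shows that any bound of the form $g(n)/\epsilon^3$ has $g(n)=2^{\Omega(n)}$. Thus the rate $\epsilon^{-3}$ of [CLM26a] must come with an exponential factor.

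**Fixed-Price Mechanisms.** The upper bounds give near-optimal prices in the markets of [CLM26a], and for selling one item to correlated buyers (Theorem 7.1). For revenue per agent, and for the single item, a number of rounds linear in $n$ suffices at every fixed accuracy, even with continuous prices. We also transfer the lower bounds to pricing (Theorem 7.2).

### 1.2 Challenges and Techniques

Fix a target point $y$. Call $i$ a *violator* if $X_i>y_i$, and let $Z$ be the number of violators, so that $F(y)=\mathbb P(Z=0)$. Suppose every $y_i$ belongs to a known list of $M$ thresholds. Querying random list entries reveals each violator with probability $1/M$, and population recovery then gives $\mathbb P(Z=0)$ at cost $\epsilon^{-O(M)}$.

We therefore want lists of polylogarithmic length that serve all $y$ at once. Fixed lists fail. Rounding $y$ up to a list overlooks violators, and these errors add up over the $n$ coordinates.

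**Our Approach.** We first learn to test a hypothesis $\nu$, and then turn tests into a learner by multiplicative weights, as in private query release [HR10, GHRU11]. The test builds new lists in every round, in three steps.

**Screening.** We query a small fraction of the agents at dyadic quantiles of their posterior under $\nu$. Violators are then caught at a rate proportional to their expected number, up to a logarithm. Hence, for every $y$, either many violators are caught or few are expected to remain. In the second case, a short list of finer posterior quantiles overlooks at most $1/2$ of a violator in expectation.

**Pinning.** A constant error is too large, so we correct it recursively. We decompose according to the first overlooked violator, a device also used in [Raz09]. We guess its index and value, condition $\nu$ on the guess, and screen again. The remainder halves at each level, so $O(\log(1/\epsilon))$ guesses are enough. The remainder is nonnegative and can itself be estimated. This transfers its bound from $\nu$ to the true distribution.

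**Extrapolation.** Screened agents have used their only offer. We therefore obtain $\mathbb E\rho^Z$ for $\rho$ in a fixed interval, and extrapolate to $\rho=0$.

**Lower Bounds.** The hard instances of [PSW17] are easy for a learner who can locate the relevant thresholds. We hide these thresholds using a decomposition of a dense bipartite graph into induced matchings (see [AMS12]). The particular decomposition comes from coded caching [MN14].

## 2 Preliminaries

### 2.1 Learning Multi-Dimensional CDFs

Write $[m]=\{1,\dots,m\}$. Replacing $X_i$ by $\lceil KX_i\rceil$, we identify both samples and grid points with elements of $\Omega=\{0,\dots,K\}^n$. For a distribution $\mu$ on $\Omega$, put
$$F_\mu(y)=\mu(X\le y),\qquad Z_y=|\{i:X_i>y_i\}|.$$

**Learning Interaction Model.** In each round, the learner selects a *probe* based on the previous rounds and applies it to a fresh sample. A probe queries each coordinate at most once. Querying $i$ at $x_i$ returns $\mathbb I[X_i\le x_i]$.

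A *simultaneous* probe fixes all thresholds in advance. A *sequential* probe may choose each threshold after seeing the earlier answers. Our upper bound uses a uniformly random order of the coordinates. Our lower bounds allow the learner to choose the order adaptively.

The *transcript* of a probe $\pi$ consists of its internal randomness and the answers. We write $\pi\mu$ for its law when $X\sim\mu$. The norm $\|\cdot\|_1$ is twice the total variation distance.

**Learning Goal.** The learner must output $\widetilde P$ with $\max_y|\widetilde P(y)-F_\mu(y)|\le\epsilon$, with probability at least $1-\delta$. Throughout, $n,K\ge2$ and $\epsilon,\delta\in(0,1/2]$. Lower bounds are for $\delta=1/3$.

### 2.2 Learning in Large Markets

In the model of [CLM26a], buyers and sellers have valuations $V\in[0,1]^n$ and are offered prices $p\in[0,1]^n$. Trade occurs if everyone accepts, and the intermediary then receives $f(p)$. The function $f:[0,1]^n\to[0,1]$ is known and $L$-Lipschitz in the $\ell_1$-norm. Reflecting the buyers' coordinates turns the expected utility into $f(x)F(x)$. For the positive part of the revenue per agent, $L=1/n$.

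We also consider *single-item pricing*. Each of $n$ buyers is offered a price, and the item is sold at the highest accepted price. The expected revenue is $\mathbb E\max_i p_i\,\mathbb I[V_i\ge p_i]$.

### 2.3 Two Extrapolation Lemmas

For $M\ge2$, let $\mathbb D_M=\{1-(1-u)/M: u\in\mathbb C,\ |u|\le1\}$. This disc arises because
$$\mathbb E\,u^{\mathrm{Bin}(z,1/M)}=\big(1-(1-u)/M\big)^z.\tag{1}$$
The first lemma is the three-lines argument of [PSW17], and the second is classical. Both are proved in Appendix A.

**Lemma 2.1.** *Let $P$ be a polynomial with $|P|\le a$ on the closed unit disc and $|P|\le ab$ on $\mathbb D_M$, where $b\le1$. Then $|P(0)|\le a\,b^{1/(M-1)}$.*

**Lemma 2.2.** *Let $P$ be a real polynomial whose coefficients have absolute sum at most $2$. If $|P|\le\alpha$ on $[1/24,1/12]$, then $|P(0)|\le6^d\alpha+2^{-d}$ for every integer $d\ge1$.*

## 3 Main Results and Proof Plan

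**Theorem 3.1.** *There is an algorithm with sequential probes that, for every distribution, learns the CDF within $\epsilon$ on $\mathcal G_K$ with probability at least $1-\delta$. The number of rounds is*
$$\exp\!\big(O(\log^2 n\,\log^4(1/\epsilon))\big)\cdot\log(K/\delta)^{O(1)},$$
*with absolute implied constants.*

**Corollary 3.2.** *If every marginal has density at most $\sigma$, then the same guarantee holds on all of $[0,1]^n$, with $K$ replaced by $\sigma n/\epsilon$.*

*Proof.* Learn within $\epsilon/2$ on the grid with $K=\lceil2\sigma n/\epsilon\rceil$. Rounding a point to this grid changes $F$ by at most $\sigma n/K\le\epsilon/2$. ∎

**Theorem 3.3.** *For simultaneous probes, the following hold.*

1. *There is a non-adaptive algorithm that uses $O\big((2/\epsilon)^{2(K-1)}(n\log K+\log(1/\delta))\big)$ rounds.*
2. *For every $K\ge2$ and $\kappa>0$ there are $\epsilon_0,C>0$ such that every algorithm needs at least $n\,\epsilon^{-2(K-1)+\kappa}$ rounds whenever $\epsilon\le\epsilon_0$ and $n\ge C\log(1/\epsilon)$.*

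**Theorem 3.4.** *Let $r\ge1$ be an integer, $n\ge r2^K$ and $\epsilon\le5^{-r}/160$. Every algorithm with sequential probes needs at least $\frac14(K/3)^r$ rounds. In particular, it needs $n^{\Omega(\log\log n)}$ rounds for $\epsilon=1/n$ and $K=\lfloor\frac12\log_2n\rfloor$.*

Section 4 constructs the test, which is the main step. Section 5 derives the upper bounds, and Section 6 proves the lower bounds.

## 4 Testing a Hypothesis with Sequential Offers

**Theorem 4.1.** *There is $\gamma=\gamma(n,K,\epsilon)>0$ with*
$$\log(1/\gamma)=O\big(\log^2n\,\log^4(1/\epsilon)+\log K\,\log(1/\epsilon)\big)$$
*such that the following holds. For every distribution $\nu$ on $\Omega$ there is a sequential probe $\pi_\nu$ such that, for every $\mu$,*
$$\|\pi_\nu\mu-\pi_\nu\nu\|_1\le\gamma\quad\Longrightarrow\quad\max_y|F_\mu(y)-F_\nu(y)|<\epsilon.$$

We use the parameters
$$d=\lceil\log_2(4/\epsilon)\rceil,\quad k=7d,\quad \ell=\lceil\log_2(4n)\rceil,\quad h=\frac1{24k},\quad\Lambda=49k^2\ell,\quad\eta=\frac1{4\Lambda},$$
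$$M=4k\Lambda\ell+1,\qquad H=(k+1)(2nK)^k,\qquad\gamma=2^{-kM}/H.$$
Since $kM=O(k^4\ell^2)$, this $\gamma$ has the stated size.

### 4.1 The Probe

For a distribution $\xi$ and $\alpha\in(0,1]$, let $Q_i(\xi,\alpha)$ be the largest $x\in\{0,\dots,K\}$ with $\xi(X_i>x)\ge\alpha$, or $0$ if there is none. Thus
$$\xi(X_i>y_i)\ge\alpha\quad\Longrightarrow\quad Q_i(\xi,\alpha)\ge y_i\ \text{ and }\ \xi\big(X_i>Q_i(\xi,\alpha)\big)\ge\alpha.\tag{2}$$

A *pin* is a pair $(i,v)\in[n]\times[K]$, representing the guess $X_i=v$. A *chain* is a sequence of pins $c=((i_1,v_1),\dots,(i_j,v_j))$ with $i_1>\dots>i_j$ and length $|c|=j\le k$. Let $E_c$ be the event that all its guesses are correct. Put $U(c)=[i_j-1]$ and $U(\varnothing)=[n]$.

The *seed* consists of the following independent variables:

- a clock $\tau_i\sim\mathrm{Exp}(1)$ and a uniform $s_i\in[\ell]$ for every coordinate $i$;
- a uniform time $t_r\in((r-1)h,rh)$ for every $r\in[k]$.

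Every coordinate has a list of thresholds, initially containing only $K$.

**Screening Phase $r$.** This phase occupies the time interval $((r-1)h,rh]$ and uses only the first $r-1$ pins. Let $\nu_t$ be $\nu$ conditioned on these guesses and on all answers received up to time $t$. If this event has probability zero under $\nu$, set $\nu_t=\nu$.

- When the clock of $i$ rings at time $t$, query $i$ at $Q_i(\nu_{t-},2^{-s_i})$.
- At time $t_r$, append to the list of every coordinate $i$ the values $Q_i(\nu_{t_r},(1-\eta)^s)$ for $s\in[4\Lambda\ell]$.

**Algorithm 1 (the probe $\pi_\nu$).**

1. Draw the seed, a uniform $j\in\{0,\dots,k\}$, and a uniform sequence $c$ of $j$ pins. Stop if $c$ is not a chain.
2. Run phases $1,\dots,\min\{j+1,k\}$. Pad every list to length $M$ with copies of $K$.
3. Query each pinned coordinate $i_r$ that is still unqueried at $v_r-b_r$, where $b_r$ is an independent fair bit.
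4. Query each other unqueried coordinate at the entry in an independent uniform position of its list.

Steps 3 and 4 can be interleaved in any order. The probe can therefore visit all coordinates in the order of their clocks, which is uniformly random.

### 4.2 Expanding the Orthant Indicator

Fix $y\in\Omega$ and $\rho\in[1/24,1/12]$. The probe depends on neither. Call $i$ *late* if $\tau_i>-\ln(1-\rho)$. Since $-\ln(1-\rho)\ge1/24=kh$, late coordinates are never screened.

We couple the runs of all chains by using the same $X$ and the same seed. A chain $c$ of length $j<k$ then determines phases $1,\dots,j+1$, and all its extensions share these phases. For such a chain, we define three quantities.

- Coordinate $i$ is *caught* if it is queried at some $x\ge y_i$ and the answer shows $X_i>x$. Let $\mathrm{Pass}(c)$ indicate that fewer than $k$ coordinates of $U(c)$ are caught during $(jh,t_{j+1}]$.
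- Let $\hat y_i(c)$ be the smallest entry that is at least $y_i$ in the list of $i$ after phase $j+1$. It can only decrease when $c$ is extended.
- For $i\in U(c)$ and $v\in[K]$, let $\chi(c;i,v)$ indicate that $i$ is late, $X_i=v$, and $y_i<v\le\hat y_i(c)$. Such an $i$ is a violator overlooked by the rounding.

Set
$$A(c)=\prod_{\text{late }i\in U(c)}\mathbb I[X_i\le y_i],\qquad\hat A(c)=\prod_{\text{late }i\in U(c)}\mathbb I[X_i\le\hat y_i(c)].$$
The first definition also applies when $|c|=k$. Each violator fails to be late independently with probability $\rho$, so
$$\mathbb E\,A(\varnothing)=\mathbb E\,\rho^{Z_y}.\tag{3}$$

Write $c\circ(i,v)$ for the extension of $c$ by one pin, and $c'\preceq c$ when $c'$ is a prefix of $c$, possibly empty or equal to $c$. Define weights in $\{0,1\}$ by
$$w(\varnothing)=1,\qquad w(c\circ(i,v))=w(c)\,\mathrm{Pass}(c)\,\chi(c;i,v).$$
Finally, put
$$S_j=\sum_{|c|=j}w(c)\,\mathrm{Pass}(c)\prod_{c'\preceq c}\hat A(c'),\qquad D_j=\sum_{|c|=j}w(c)\,(1-\mathrm{Pass}(c))\,A(c)\qquad(j<k),$$
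$$R_j=\sum_{|c|=j}w(c)\qquad(j\le k).$$

**Lemma 4.2.** *For every $X$ and every seed,*
$$\Big|A(\varnothing)-\sum_{j<k}(-1)^jS_j\Big|\le R_k+\sum_{j<k}D_j.$$

*Proof.* For $|c|<k$ we have
$$A(c)=\hat A(c)\Big(1-\sum_{i\in U(c),\,v\in[K]}\chi(c;i,v)\,A(c\circ(i,v))\Big).\tag{4}$$
Indeed, both sides vanish if $\hat A(c)=0$. Otherwise, every late violator in $U(c)$ is overlooked. If there is no such violator, the sum is zero. If there is one, the sum has exactly one nonzero term, given by the smallest of them.

Let $\Sigma_j=\sum_{|c|=j}w(c)A(c)\prod_{c'\preceq c,\,c'\ne c}\hat A(c')$. Split each term according to $\mathrm{Pass}(c)$, and apply (4) to the part that passes. This gives
$$\Sigma_j=D_j'+S_j-\Sigma_{j+1},\qquad\text{where }0\le D_j'\le D_j.$$
The claim follows because $\Sigma_0=A(\varnothing)$ and $0\le\Sigma_k\le R_k$. ∎

### 4.3 Bounding the Remainder

Fix a chain $c$ of length $j<k$. For $t\in[jh,(j+1)h]$, let $\mathcal F_t$ be generated by:

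- the indicator of $E_c$ and the times $t_1,\dots,t_j$;
- all clocks outside $U(c)$, which include those of the pinned coordinates;
- the clock, the value $s_i$ and the answer of every coordinate with $\tau_i\le t$.

The weight $w(c)$ is $\mathcal F_{jh}$-measurable. Given $\mathcal F_t$ and $X$, the clocks in $U(c)$ that have not yet rung have independent $\mathrm{Exp}(1)$ remaining times.

**Lemma 4.3.** *Under any distribution of $X$, we have $\mathbb E D_j\le12^{-k}\,\mathbb E R_j$.*

*Proof.* Condition on $X$ and $\mathcal F_{jh}$. Let $z$ be the number of violators in $U(c)$ whose clocks have not rung by time $jh$. The event $\mathrm{Pass}(c)=0$ requires $z\ge k$. The event $A(c)=1$ requires that none of these $z$ coordinates be late, which has probability at most $\rho^z$. So the two events occur together with probability at most $12^{-k}$. Multiply by $w(c)$ and sum over $c$. ∎

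The next lemma is the only place where we use that the sample follows the hypothesis.

**Lemma 4.4 (Screening).** *For all $j\le k$, we have $\mathbb E_\nu R_j\le2^{-j}$.*

*Proof.* Let $X\sim\nu$ and fix $c$ with $|c|=j<k$. Condition on $\mathcal F_{jh}$, on the event $w(c)=1$. It suffices to prove
$$\mathbb E\Big[\mathrm{Pass}(c)\sum_{i,v}\chi(c;i,v)\Big]\le\frac12.\tag{5}$$

The event $E_c$ holds, the seed is independent of $X$, and each threshold is a function of the seed and the earlier answers. Hence the conditional law of $X$ given $\mathcal F_t$ is $\nu_t$. Put
$$q_i(t)=\nu_t(X_i>y_i),\qquad q(t)=\sum_{i\in U(c):\,\tau_i>t}q_i(t).$$

*Few violators are expected after a pass.* Suppose $q_i(t)\ge2^{-\ell}$. Then some $s\in[\ell]$ satisfies $q_i(t)/2\le2^{-s}\le q_i(t)$. By (2), if the clock of $i$ rings at time $t$, then $i$ is caught with probability at least $q_i(t)/(2\ell)$. The coordinates with $q_i(t)<2^{-\ell}$ contribute at most $n2^{-\ell}\le1/4$ to $q(t)$.

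Let $N(t)$ count the coordinates of $U(c)$ caught during $(jh,t]$. We have shown that this counting process has intensity at least $(q(t)-1/4)/(2\ell)$. Stopping it at its $k$-th jump gives
$$k\ \ge\ \mathbb E\int_{jh}^{(j+1)h}\mathbb I[N(t)<k]\,\frac{q(t)-1/4}{2\ell}\,dt.$$
The time $t_{j+1}$ is uniform in this interval and does not affect the screening queries. Therefore
$$\mathbb E\big[\mathrm{Pass}(c)\,q(t_{j+1})\big]\le\frac{2\ell k}h+\frac14\le\Lambda.\tag{6}$$

*The lists overlook a small fraction of them.* Let $t=t_{j+1}$ and suppose $q_i(t)\ge2^{-\ell}$. Since $(1-\eta)^{4\Lambda\ell}\le2^{-\ell}$, some $s\in[4\Lambda\ell]$ satisfies
$$(1-\eta)q_i(t)\le(1-\eta)^s\le q_i(t).$$
By (2), the list of $i$ contains an entry $x\ge y_i$ with $\nu_t(X_i>x)\ge(1-\eta)q_i(t)$. Consequently, whatever the value of $q_i(t)$,
$$\nu_t\big(y_i<X_i\le\hat y_i(c)\big)\le\eta\,q_i(t)+2^{-\ell}.$$

Late coordinates have $\tau_i>t$, and both $\mathrm{Pass}(c)$ and $\hat y(c)$ are known at time $t$. Summing over $i$ and using (6), the left side of (5) is at most $\eta\Lambda+1/4=1/2$. ∎

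### 4.4 Estimating the Terms of the Expansion

**Lemma 4.5.** *Suppose $\|\pi_\nu\mu-\pi_\nu\nu\|_1\le\gamma$. Then*
$$\mathbb E_\mu R_j\le2^{-j}+2^{-k}\quad(j\le k),\qquad|\mathbb E_\mu S_j-\mathbb E_\nu S_j|\le3\cdot2^{-k}\quad(j<k).$$

*Proof.* If a function of the transcript has modulus at most $H$, then its expectations under $\mu$ and $\nu$ differ by at most $H\gamma=2^{-kM}$. We construct such functions.

Write $w(c)=\mathbb I[E_c]\,\tilde w(c)$, where $\tilde w(c)$ collects all the other conditions in the definition of $w(c)$. When the probe draws $c$, the value $\tilde w(c)$ can be computed from the seed and the screening answers.

If $\tilde w(c)=1$, all pinned coordinates are late, so they are queried in Step 3. The variable
$$\Xi=\prod_{r\le j}2(-1)^{b_r}\,\mathbb I[X_{i_r}\le v_r-b_r]$$
then has mean $\mathbb I[E_c]$ over the bits $b_r$. Each chain of length $j$ is drawn with probability $1/((k+1)(nK)^j)$. Define
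$$Y_j=(k+1)(nK)^j\,\tilde w(c)\,\Xi$$
if the probe draws a chain $c$ of length $j$, and $Y_j=0$ otherwise. Then $|Y_j|\le H$ and $\mathbb EY_j=\mathbb ER_j$ under any distribution of $X$. With Lemma 4.4, this proves the first claim.

Now let $|c|=j<k$. For each late unpinned coordinate $i$, put
$$z_i=\min\{\hat y_i(c'):c'\preceq c,\ i\in U(c')\}.$$
This is an entry of the list of $i$. Let $Z(c)$ count the late unpinned coordinates with $X_i>z_i$. If $w(c)=1$, the pinned coordinates satisfy all their constraints in $\prod_{c'\preceq c}\hat A(c')$, because $\hat y$ decreases along the chain. The product therefore equals $\mathbb I[Z(c)=0]$. Hence $S_j=S_j(0)$ for the polynomial
$$S_j(\zeta)=\sum_{|c|=j}w(c)\,\mathrm{Pass}(c)\,\zeta^{Z(c)}.$$

Let $W$ count the late unpinned coordinates $i$ for which Step 4 selects the first occurrence of $z_i$ in the list and finds $X_i>z_i$. Given $X$, the seed and $c$, the variable $W$ is $\mathrm{Bin}(Z(c),1/M)$ and is independent of $\Xi$. By (1), for $|u|\le1$,
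$$\mathbb E\big[Y_j\,\mathrm{Pass}(c)\,u^W\big]=\mathbb E\,S_j\big(1-(1-u)/M\big).$$

Thus $P(\zeta)=\mathbb E_\mu S_j(\zeta)-\mathbb E_\nu S_j(\zeta)$ has modulus at most $2^{-kM}$ on $\mathbb D_M$. On the unit disc, its modulus is at most $\mathbb E_\mu R_j+\mathbb E_\nu R_j\le3$. Lemma 2.1 gives $|P(0)|\le3\cdot2^{-k}$. ∎

### 4.5 Proof of Theorem 4.1

Suppose $\|\pi_\nu\mu-\pi_\nu\nu\|_1\le\gamma$ and fix $y$. Let $P(\rho)=\mathbb E_\mu\rho^{Z_y}-\mathbb E_\nu\rho^{Z_y}$. By (3) and Lemmas 4.2–4.5, every $\rho\in[1/24,1/12]$ satisfies
$$|P(\rho)|\le3k\,2^{-k}+3\cdot2^{-k}+3k\,12^{-k}\le8k\,2^{-k}.$$
Since $k=7d$ and $d\ge3$, we have $6^d\cdot8k\,2^{-k}\le2^{-d}$. Lemma 2.2 now yields
$$|F_\mu(y)-F_\nu(y)|=|P(0)|\le2\cdot2^{-d}\le\epsilon/2.\qquad∎$$

## 5 From Tests to Estimates

### 5.1 Proof of Theorem 3.1

**Reducing the Grid.** The one-dimensional case of [CLM26a, Theorem 3.1] learns a CDF within $\alpha$ on $K+1$ grid points from $\alpha^{-3}\log(K/\delta')^{O(1)}$ queries, with probability at least $1-\delta'$. Apply it to each marginal, with $\alpha=\epsilon/(6n)$ and $\delta'=\delta/(2n)$, to obtain estimates $\widetilde F_i$.

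Group the thresholds $x$ of coordinate $i$ by the value of $\lfloor\widetilde F_i(x)/\alpha\rfloor$, and keep one representative per group. Replacing a coordinate of $y$ by its representative changes $F(y)$ by at most $3\alpha$. It therefore suffices to learn $F$ within $\epsilon/2$ on the product of the representative sets.

Replace $X_i$ by the number of representatives strictly below it. This gives an instance with $K=O(n/\epsilon)$, for which Theorem 4.1 has $\log(1/\gamma)=O(\log^2n\,\log^4(1/\epsilon))$. We solve this instance, again writing $\epsilon$ and $\delta$ for the halved parameters.

**A Finite Family of Statistics.** Fix a hypothesis $\nu$. For a function $\phi$ of the transcript with values in $[-1,1]$, put $g_\phi(x)=\mathbb E[\phi\mid X=x]$. These vectors form a convex subset of $\mathbb R^\Omega$, and
$$\|\pi_\nu\mu-\pi_\nu\nu\|_1=\sup_\phi\langle\mu-\nu,g_\phi\rangle.$$

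For each $y$ and each sign, the set $\{\mu:\pm(F_\mu(y)-F_\nu(y))\ge\epsilon\}$ is convex and compact. If it is nonempty, Theorem 4.1 and the minimax theorem give a single $\phi$ with $\langle\mu-\nu,g_\phi\rangle\ge\gamma/2$ on the whole set. This defines at most $2|\Omega|$ statistics.

**The Learner.** Start with the uniform distribution $\nu$, put $\beta=\gamma/8$, and repeat the following steps.

1. Run $\pi_\nu$ on fresh samples to estimate the means of all its statistics within $\beta$.
2. If the estimate for some $\phi$ is at least $\langle\nu,g_\phi\rangle+2\beta$, replace $\nu$ by $\nu'(x)\propto\nu(x)e^{\beta g_\phi(x)}$.
3. Otherwise, output $F_\nu$.

Assume that all estimates are accurate. If the error of $F_\nu$ is at least $\epsilon$, some statistic triggers an update, so the output is correct. At every update, $\langle\mu-\nu,g_\phi\rangle\ge\beta$. Hoeffding's lemma then gives
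$$\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu\|\nu')\ge\beta\langle\mu-\nu,g_\phi\rangle-\beta^2/2\ge\beta^2/2.$$
The initial divergence is at most $\ln|\Omega|$, so there are at most $I=1+2\beta^{-2}\ln|\Omega|$ iterations. We stop after that many in any case.

By Hoeffding's inequality, $O(\beta^{-2}\log(|\Omega|I/\delta))$ rounds per iteration make all estimates accurate with probability at least $1-\delta$. Since $\ln|\Omega|=O(n\log(n/\epsilon))$, the total is as claimed. ∎

### 5.2 Proof of Theorem 3.3, Part 1

This part is a direct reduction to population recovery. Draw all thresholds independently and uniformly from $\{0,\dots,K-1\}$. For every $y$, the learner can compute
$$W_y=|\{i:x_i=y_i,\ X_i>x_i\}|,$$
which is $\mathrm{Bin}(Z_y,1/K)$ given $X$. Put $\beta=(\epsilon/2)^{K-1}$.

Apply Hoeffding's inequality to all $y$ and to $8n$ equally spaced points $u$ of the unit circle. After $O(\beta^{-2}(n\log K+\log(1/\delta)))$ rounds, with probability at least $1-\delta$, all empirical means of $u^{W_y}$ at these points are accurate within $\beta/2$. The errors are polynomials in $u$ of degree at most $n$. By Bernstein's inequality for their derivatives, they are at most $\beta$ on the whole circle, and hence on the disc.

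Output $F_\nu$ for any $\nu$ whose means $\mathbb E_\nu u^{W_y}$ are within $\beta$ of the empirical ones for all $y$ and all $|u|\le1$. The true distribution is one such choice. By (1), the polynomial $\mathbb E_\mu\zeta^{Z_y}-\mathbb E_\nu\zeta^{Z_y}$ is bounded by $2\beta$ on $\mathbb D_K$, and it is bounded by $2$ on the unit disc. Lemma 2.1 bounds its value at zero by $2\beta^{1/(K-1)}=\epsilon$. ∎

## 6 Lower Bounds

Our instances are supported on the grid. We may thus assume that every coordinate is queried, at a threshold in $\{0,\dots,K-1\}$.

### 6.1 Gadgets and Amplification

Fix one of the two probe models. An *$(m,a,b)$-gadget* consists of a distribution $\nu$ on $\{0,\dots,K\}^m$ and a random index $\theta$ with finitely many values. Each value comes with a point $y^\theta$ and a function $\phi_\theta$ with values in $[-1,1]$. We require:

- $\mathbb E_\nu\phi_\theta=0$ and $\mathbb E_\nu\big[\phi_\theta\,\mathbb I[X\le y^\theta]\big]\ge a$ for every $\theta$;
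- $\mathbb E_\theta\,\mathbb E_\nu\big[\mathbb E_\nu[\phi_\theta\mid O]^2\big]\le b$ for every deterministic probe, where $O$ is its transcript.

**Lemma 6.1.** *The product of $r$ independent copies of an $(m,a,b)$-gadget is an $(rm,a^r,b^r)$-gadget. Moreover, if $N\ge1$ is an integer, $n\ge Nrm$ and $\epsilon\le a^r/160$, then every algorithm needs at least $Nb^{-r}/4$ rounds.*

*Proof.* Use $\nu^{\otimes r}$ and $\Phi_\theta=\prod_t\phi_{\theta_t}$. The first condition is immediate.

For the second, put $\psi(o)=\mathbb E_\theta\big[\mathbb E_\nu[\phi_\theta\mid o]^2\big]$. Given a transcript, the copies remain independent, so we must bound $\mathbb E\prod_t\psi(O_t)$. For a simultaneous probe, the factors are independent and the bound $b^r$ follows.

For a sequential probe, let $\Psi(o)$ be the largest expected final value of $\psi$ attainable in one copy from the partial observation $o$. Each query affects one copy, so $\prod_t\Psi(o_t)$ is a supermartingale. It starts at a value of at most $b^r$ and ends at $\prod_t\psi(O_t)$. This proves the first claim.

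Now form $N$ groups of $rm$ coordinates. Independently for each group $g$, draw an index $\theta_g$ and a fair bit $e_g$. Let $\mu_g$ have density $1+e_g\Phi_{\theta_g}/2$ with respect to $\nu^{\otimes r}$. A sample selects a uniform group $g$, draws that group from $\mu_g$, and sets all other coordinates to zero. Its CDF is
$$F(y)=\frac1N\sum_gF_{\mu_g}(y_g).$$
We reveal the selected group at the start of each round, which can only help the learner.

*A learner recovers most bits.* Replace the output by an instance of this family whose CDF is within $\epsilon$ of it, if one exists. On success, this instance $(\tilde\mu_g)_g$ has CDF within $2\epsilon$ of the truth. Maximizing the positive and the negative error separately in each group gives
$$\frac1N\sum_g\|F_{\mu_g}-F_{\tilde\mu_g}\|_\infty\le4\epsilon.$$
Guess $e_g=1$ when $\|F_{\tilde\mu_g}-F_{\nu^{\otimes r}}\|_\infty>a^r/4$. A wrong guess forces an error of at least $a^r/4$ in that group. On success, at most a $1/10$ fraction of the guesses is therefore wrong. Overall, the expected fraction of wrong guesses is at most $\frac13+\frac23\cdot\frac1{10}=\frac25$.

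*Few rounds reveal little about a bit.* Condition on the parameters of the other groups and on the learner's randomness. When $e_g=0$, the probes do not depend on $\theta_g$. We have $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$. So, on average over $\theta_g$, each round contributes at most $b^r/(4N)$ to the divergence $\mathrm{KL}(\mathbb P_{e_g=0}\,\|\,\mathbb P_{e_g=1,\theta_g})$.

By the chain rule, convexity and Pinsker's inequality, after $T$ rounds each guess is wrong with probability at least $\frac12\big(1-\sqrt{Tb^r/(8N)}\big)$. This exceeds $2/5$ if $T<Nb^{-r}/4$. ∎

### 6.2 Proof of Theorem 3.4

By Lemma 6.1 with $N=1$, it suffices to prove the following.

**Lemma 6.2.** *For sequential probes there is a $(2^K-1,\ 1/5,\ 3/K)$-gadget.*

*Proof.* Let the $m=2^K-1$ coordinates be independent, with $\nu(X_i>s)=q_s=2^{-s}/(2K)$ for $0\le s<K$. Let $\theta=y$ be a uniformly random vector having exactly $2^s$ coordinates equal to $s$, for each such $s$.

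The expected number of violators is $1/2$, so $1/2\le F_\nu(y)\le e^{-1/2}$. Put $\phi_y=\mathbb I[X\le y]-F_\nu(y)$. The first condition holds because $F_\nu(y)(1-F_\nu(y))\ge1/5$.

Given the answers so far, the probability of $X\le y$ is a product of $m$ factors in $[0,1]$. It is a martingale, and each query changes one factor. If $y_i=s$ and $i$ is queried at $x$, that factor has variance
$$\frac{\mathrm{Cov}(\mathbb I[X_i>x],\mathbb I[X_i>s])^2}{\mathrm{Var}(\mathbb I[X_i>x])}\le\frac{2\min\{q_x,q_s\}^2}{q_x}=2q_s2^{-|x-s|}.$$
The run of the probe is independent of $y$, and $\mathbb P(y_i=s)=2^s/m$. Averaging over $y$ bounds each squared increment, in expectation, by $3/(mK)$. Summing over the $m$ queries gives $3/K$. ∎

### 6.3 Proof of Theorem 3.3, Part 2

We start from a hard instance of lossy population recovery. It uses the extremal function of [PSW17], and Appendix A proves it in the form we need.

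**Lemma 6.3.** *There is an absolute constant $C_0$ such that the following holds for all $K\ge2$ and $\lambda\ge1$. There are an integer $d$, a random $\omega\in\{0,1\}^d$ with $\mathbb P(\omega=0)=1/2$, and a function $\varphi:\{0,1\}^d\to[-1,1]$ such that*
$$\mathbb E\varphi=0,\qquad\mathbb E\big[\varphi\,\mathbb I[\omega=0]\big]=\frac{e^{-\lambda}}{C_0\lambda^2},\qquad\mathbb E\big[\mathbb E[\varphi\mid I,\omega_I]^2\big]\le e^{-2(K-1)\lambda}.$$
*Here $I\subseteq[d]$ contains each position independently with probability $1/K$.*

The next construction makes every choice of thresholds behave like random erasure.

**Lemma 6.4.** *For simultaneous probes and every $\lambda\ge1$, there is a gadget with*
$$a=\frac{e^{-\lambda}}{2C_0\lambda^2},\qquad b=e^{-2(K-1)\lambda}.$$

*Proof.* Take $d,\omega,\varphi$ from Lemma 6.3 and put $B=K^d$. For each $B$-element set $J\subseteq[2B]$, create a block of $d$ coordinates and fix a bijection $c_J:J\to\{0,\dots,K-1\}^d$.

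To draw $X\sim\nu$, take a uniform $u\in[2B]$ and independent copies $\omega_J$ of $\omega$. Set $X_J=c_J(u)+\omega_J$ if $u\in J$, and $X_J=0$ otherwise.

Let $\theta$ be a uniform $(B-1)$-element subset of $[2B]$. If $J=\theta\cup\{u'\}$, set $y^\theta_J=c_J(u')$. In all other blocks, set every coordinate of $y^\theta$ to $K$. Define
$$\phi_\theta=\mathbb E\big[\mathbb I[u\notin\theta]\,\varphi(\omega_{\theta\cup\{u\}})\ \big|\ X\big].$$
If $u\notin\theta$, the only block that can contain a violator is $J=\theta\cup\{u\}$, and $X\le y^\theta$ holds exactly when $\omega_J=0$. Since $\mathbb P(u\notin\theta)\ge1/2$, the first condition follows.

For the second condition, fix the thresholds $x$ and also reveal $u$. By Jensen's inequality, this can only increase the quantity to be bounded. In a block $J\ni u$, position $l$ reveals $\omega_{J,l}$ if $x_{J,l}=c_J(u)_l$. Otherwise its answer is determined by $u$.

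Conditionally on $u\notin\theta$ and on $J=\theta\cup\{u\}$, the element $u$ is uniform in $J$. Hence $c_J(u)$ is uniform, and each position is revealed independently with probability $1/K$. The other blocks say nothing about $\omega_J$. Lemma 6.3 gives the bound. ∎

To finish, note that $\log b/\log a\to2(K-1)$ as $\lambda\to\infty$. Fix $\lambda$ for which this ratio is at least $2(K-1)-\kappa/2$. The gadget size $m$ now depends only on $K$ and $\kappa$.

Apply Lemma 6.1 with the largest $r$ such that $\epsilon\le a^r/160$, and with $N=\lfloor n/(rm)\rfloor$. We have $r=O(\log(1/\epsilon))$, so $N\ge n/(2rm)$ once $n\ge C\log(1/\epsilon)$. The resulting bound is
$$\Omega\big(n\,\epsilon^{-2(K-1)+\kappa/2}/\log(1/\epsilon)\big),$$
which exceeds $n\,\epsilon^{-2(K-1)+\kappa}$ for small $\epsilon$. ∎

## 7 Learning in Large Markets

**Theorem 7.1.** *For arbitrarily correlated valuations, an $\epsilon$-optimal price vector in $[0,1]^n$ can be learned with probability at least $1-\delta$ within the following numbers of rounds.*

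1. *With sequential offers, for any $L$-Lipschitz objective:*
$$\exp\!\big(O(\log^2n\,\log^4(1/\epsilon))\big)\cdot\log\big((2+L)/\delta\big)^{O(1)}.$$
2. *With simultaneous non-adaptive offers, when $L=O(1/n)$:*
$$(1/\epsilon)^{O(1/\epsilon)}\,\big(n+\log(1/\delta)\big).$$

*Both bounds also hold for single-item pricing, with $L$ omitted.*

*Proof.* Take $K=\max\{2,\lceil3nL/\epsilon\rceil\}$. Learn $F$ within $\epsilon/3$ by Theorem 3.1 or Theorem 3.3, and maximize $f\widetilde P$ on the grid. Rounding any $x$ up to the grid does not decrease $F$, and it decreases $f$ by at most $nL/K\le\epsilon/3$. Estimation costs at most a further $2\epsilon/3$.

For single-item pricing, take $K=\lceil3/\epsilon\rceil$ and $X_i=\lfloor KV_i\rfloor$. Offering the price $(x+1)/K$ reveals $\mathbb I[X_i\le x]$. Rounding all prices down to the grid loses at most $1/K$. For grid prices, the revenue is
$$\int_0^1\big(1-F(y(t))\big)\,dt,$$
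where $y_i(t)=Kp_i-1$ if $p_i>t$ and $y_i(t)=K$ otherwise. A uniform estimate of $F$ thus gives a uniform estimate of the revenue with the same error. ∎

**Theorem 7.2.** *For the problem of learning an $\epsilon$-optimal price vector for a known Lipschitz objective, the following hold.*

1. *With sequential offers, $n^{\Omega(\log\log n)}$ rounds are needed for $\epsilon=1/n$ and $L=O(\log n)$.*
2. *Fix $K\ge3$ and $\kappa>0$. With simultaneous offers, valuations in $\mathcal G_K$ and $L=K$, at least $\epsilon^{-2(K-1)+\kappa}$ rounds are needed for small $\epsilon$ and $n\ge C\log(1/\epsilon)$, where $C=C(K,\kappa)$.*

*Proof.* Use Lemma 6.2 with large $K$ for Part 1, and Lemma 6.4 with large $\lambda$ for Part 2. In both cases $F_\nu(y^\theta)\ge1/4$ and $16b/a^2\le1/2$. Take the product of $r\ge5$ copies and let $F_0$ be its CDF.

Define $f=\min\{1,4^{-r}/F_0\}$ on the grid and extend it by multilinear interpolation. This function is nonincreasing and $K$-Lipschitz. Rounding an output down to the grid can only improve it, so we assume that outputs are grid points.

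We have $fF_0\le4^{-r}$, with equality at every $y^\theta$. Put $\epsilon_r=(a/4)^r/4$. Under the distribution with density $1+\Phi_\theta/2$, the point $y^\theta$ has utility at least $4^{-r}+2\epsilon_r$. So every $\epsilon_r$-optimal point $x$ satisfies
$$\mathbb E_{\nu^{\otimes r}}\big[\Phi_\theta\,\mathbb I[X\le x]\big]\ge2\epsilon_r.\tag{7}$$

For fixed $x$, the square of the left side of (7) has mean at most $b^r$ over $\theta$. When the samples come from $\nu^{\otimes r}$, the output is independent of $\theta$. It then satisfies (7) with probability at most $b^r/(4\epsilon_r^2)\le1/8$. Under the perturbed distribution, a successful learner satisfies (7) with probability at least $2/3$.

The divergence bound in the proof of Lemma 6.1 gives $\sqrt{Tb^r/8}\ge1/2$, that is, $T\ge2b^{-r}$. Choose the largest $r$ with $\epsilon\le\epsilon_r$. Part 1 follows with $K=\lfloor\frac12\log_2n\rfloor$. Part 2 follows because $\log b/\log(a/4)\to2(K-1)$ as $\lambda\to\infty$. ∎

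## 8 Open Problems

**Tight Bounds for Sequential Offers.** Theorems 3.1 and 3.4 show that the sample complexity is superpolynomial and at most quasi-polynomial. We do not know whether it is polynomial in $n$ on fine grids when $\epsilon$ is fixed. We also do not know whether the random order can be replaced by a fixed one.

**Weaker Feedback.** We do not obtain a quasi-polynomial bound for simultaneous offers on fine grids, or for one-bit feedback. The latter appears hard already on $\{0,1\}^n$. There it would release all monotone conjunctions from statistical queries, a task equivalent to learning them agnostically from such queries [GHRU11]. The known bounds for that problem are exponential in a power of $n$ [DKR25].

## Appendix A: Omitted Proofs

**Proof of Lemma 2.1.** The map $s=(1+\zeta)/(1-\zeta)$ sends the unit disc to $\Re s\ge0$, and it sends $0$ to $1$. For $\zeta=1-(1-u)/M$,
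$$\frac{1+\zeta}{1-\zeta}=M\,\frac{1+u}{1-u}+M-1.\tag{8}$$
So the map sends $\mathbb D_M$ to $\Re s\ge M-1$. Apply Hadamard's three-lines theorem on the strip $0\le\Re s\le M-1$. ∎

**Proof of Lemma 2.2.** Truncating $P$ at degree $d$ preserves $P(0)$ and changes $P$ by at most $2\cdot12^{-d-1}\le12^{-d}$ on the interval. The increasing affine map from the interval to $[-1,1]$ sends $0$ to $-3$. By the extremal property of the Chebyshev polynomial $T_d$,
$$|P(0)|\le T_d(3)\,(\alpha+12^{-d})\le6^d\alpha+2^{-d}.\qquad∎$$

**Proof of Lemma 6.3.** Let $Z$ have law $w_j=1/((j+1)(j+2))$ for $j\ge0$, and let $W\sim\mathrm{Bin}(Z,1/K)$.

The variable $Z$ is a mixture of the geometric laws $(1-q)q^j$, with $q$ uniform in $(0,1)$. Thinning replaces $q$ by $q/(K-(K-1)q)$. This is a bijection of $(0,1)$ with derivative at most $K$, so
$$\mathbb P(W=j)\ge w_j/K.\tag{9}$$

Define
$$G_\lambda(\zeta)=(1-\zeta)^4\exp\Big(-\lambda\,\frac{1+\zeta}{1-\zeta}\Big)=\sum_jg_j(\lambda)\,\zeta^j.$$
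In the open unit disc, the exponential has modulus at most $1$. The second derivative $G_\lambda''$ equals this exponential times $12(1-\zeta)^2+12\lambda(1-\zeta)+4\lambda^2$. Hence $|G_\lambda|\le16$ and $|G_\lambda''|\le76\lambda^2$. Cauchy's estimates give $|g_j(\lambda)|\le C_0\lambda^2w_j$ with $C_0=456$. Moreover, $g_0(\lambda)=e^{-\lambda}$ and $\sum_jg_j(\lambda)=0$.

Put $\varphi_0(j)=g_j(\lambda)/(C_0\lambda^2w_j)$. Then $|\varphi_0|\le1$, $\mathbb E\varphi_0(Z)=0$, and $\mathbb E\big[\varphi_0(Z)\,\mathbb I[Z=0]\big]=e^{-\lambda}/(C_0\lambda^2)$. By (1) and (8),
$$\mathbb E\big[\varphi_0(Z)\,u^W\big]=\frac{G_\lambda(1-(1-u)/K)}{C_0\lambda^2}=\frac{e^{-(K-1)\lambda}}{C_0\lambda^2K^4}\,G_{K\lambda}(u).$$
Comparing coefficients gives $\big|\mathbb E\big[\varphi_0(Z)\,\mathbb I[W=j]\big]\big|\le K^{-2}e^{-(K-1)\lambda}w_j$. With (9), we obtain
$$\mathbb E\big[\mathbb E[\varphi_0(Z)\mid W]^2\big]=\sum_j\frac{\mathbb E\big[\varphi_0(Z)\,\mathbb I[W=j]\big]^2}{\mathbb P(W=j)}\le K^{-3}e^{-2(K-1)\lambda}.\tag{10}$$

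Now let $\omega\in\{0,1\}^d$ be uniform among the vectors of weight $\min\{Z,d\}$, and put $\varphi(\omega)=\mathbb E[\varphi_0(Z)\mid\omega]$. Then $\mathbb P(\omega=0)=w_0=1/2$, and the two identities of the lemma hold.

By symmetry, $\mathbb E[\varphi\mid I,\omega_I]=\mathbb E[\varphi_0(Z)\mid|I|,W_d]$, where $W_d$ is the weight of $\omega_I$. Condition on $|I|=v_d$, for any sequence with $v_d/d\to1/K$. The hypergeometric laws converge to binomial laws, so the law of $(Z,W_d)$ converges to that of $(Z,W)$ in total variation.

The sum in (10) is continuous under this convergence, because each term converges and the $j$-th term is bounded by the probability of the value $j$. Since $|I|/d\to1/K$ in probability, $\mathbb E\big[\mathbb E[\varphi\mid I,\omega_I]^2\big]$ converges to the left side of (10). As $K^{-3}<1$, every sufficiently large $d$ satisfies the lemma. ∎
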